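\documentclass[12pt,twoside]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pen}{\mathcal{E}}
\newcommand{\dB}{\overleftarrow{dB}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}[1]{\mathsf{#1}}

\begin{document}

\begin{center}
{\large\textbf{A lower bound for sufficient optimality conditions for forward-backward doubly stochastic differential \\ equations with jumps and a two-point control domain}}
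\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a class of scalar linear forward-backward doubly stochastic control systems with Poisson jumps. The coefficients are deterministic step functions, the cost is convex and quadratic, and the control domain is $\{0,1\}$. Throughout the class, the zero control satisfies the hypotheses of the sufficient maximum principle of Al-Hussein and Gherbal.

We prove that, for data of size $n$, it is coNEXP-complete to tell whether this control is optimal or can be improved by $1/n$. Hence any correct criterion that recognizes all the optimal cases needs, in the worst case, time exponential in a power of $n$. No unproved complexity assumption is used. The same holds on the domain $[0,1]$ when the Hamiltonian is only concave in the state and in the control separately. If the controls may not depend on the backward noise, the optimal value can be approximated in polynomial time.
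\end{abstract}

\section{Introduction}\label{sec1}

Backward doubly stochastic differential equations are due to Pardoux and Peng, \cite{PP}. Peng and Shi, \cite{PS}, solved fully coupled forward-backward doubly stochastic differential equations (FBDSDEs) under monotonicity conditions, and Zhu and Shi, \cite{ZS}, added Poisson jumps. For controlled FBDSDEs, Zhang and Shi obtained in \cite{ZhS1} necessary conditions on non-convex control domains when the diffusion coefficients are uncontrolled, and in \cite{ZhS2} necessary and sufficient conditions on convex domains. The verification theorem of Song and Wang, \cite{SW}, for mean-field backward doubly stochastic systems also assumes a convex domain.

Al-Hussein and Gherbal, \cite{AG}, single out non-convex domains as an unfinished part of the theory for FBDSDEs with jumps. Their Theorem~3.2 is stated for an arbitrary domain $U$. It asserts that a control is optimal if the end costs are convex, the Hamiltonian is jointly concave in the state and the control, and the control maximizes the Hamiltonian over $U$. As in Mangasarian's theorem, \cite{Man}, the last step of the proof needs $U$ to be convex, and the statement fails otherwise (Example~\ref{ex}). One would therefore like a further condition that identifies the controls which really are optimal. For ordinary controlled diffusions, verification by dynamic programming serves this purpose.

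We show that no such condition can be checked efficiently, even for a scalar linear-quadratic problem with $U=\{0,1\}$, and we determine the complexity class of the problem. The system is
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
dy_t=(a_t-\bar a_t)v_t\,dt-Z_t\,dW_t-\int_\Theta k_t(\rho)\tilde N(d\rho,dt)-z_t\dB_t,\\[3pt]
dY_t=(a_t+\bar a_t)v_t\,dt+Z_t\,dW_t+\int_\Theta k_t(\rho)\tilde N(d\rho,dt)-z_t\dB_t,\\[3pt]
y_0=0,\quad Y_T=y_T .
\end{array}\right.
\end{equation}
With $x=(Y+y)/2$ and $X=(Y-y)/2$, the cost is $J(v)=\E\int_0^T\ell\,dt$, where
\begin{equation}\label{cost}
\ell=(z-s_tX)^2+(Z-\bar s_tx)^2+\|k\|^2+(\alpha_tx+\bar\alpha_tX-\theta_tv)^2-\lambda_tv .
\end{equation}
The difficulty comes from the information available to the control. As time passes, it learns the increments of $W$ and forgets those of $B$. We use this to exchange the coordinates of a point of $\{0,1\}^K$ one at a time, so that two scalar states test a labelling of the whole cube. When the control may not use $B$, the problem can be solved to any accuracy $\varepsilon$ in time polynomial in the size of the data and $1/\varepsilon$.

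That loss of information complicates control has been known since Witsenhausen's example, \cite{Wit}. Papadimitriou and Tsitsiklis, \cite{PT}, proved that its discrete version is NP-complete, and used complexity to explain the lack of a satisfactory solution. The closest results we know of are the NEXP-completeness of decentralized Markov decision problems, due to Bernstein et al., \cite{BGIZ}, and its extension to approximate solutions in \cite{RGR}. There one is free to design the transition and observation tables, on state spaces of growing size. Here the information pattern is that of \cite{PP}, the dynamics are scalar and linear, and only eight deterministic functions of time can be chosen. Related combinatorial ideas appear in Willard's NEXP-hardness result for homomorphisms from direct products, \cite{Wil}, and in the work of Bartholdi and Salo, \cite{BS}, on tiling Diestel--Leader graphs, which are also built from two oppositely oriented trees.

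Section~\ref{sec2} specifies the class of problems. In Section~\ref{sec3} we check the hypotheses of the maximum principle, state the main theorem and give an example. The proofs occupy Section~\ref{sec4}.

\section{Formulation of the problem and assumptions}\label{sec2}

Let $W$ and $B$ be real Brownian motions, and let $\eta$ be a Poisson point process on $\Theta$ with $\sigma$-finite characteristic measure $\nu$ and compensated measure $\tilde N$. The three are independent. The measure $\nu$ is arbitrary and may vanish, and $\|k\|$ is the norm of $L^2(\nu)$. For $t\le t'$, let $\F_{t,t'}$ be the completed $\sigma$-field generated by $W$ and $\eta$ on $[0,t]$ and by the increments of $B$ on $[t',T]$. Put $\F_t=\F_{t,t}$. By independence,
\begin{equation}\label{commute}
\E[\,\E[\,\cdot\,|\F_t]\,|\F_{t'}]=\E[\,\E[\,\cdot\,|\F_{t'}]\,|\F_t]=\E[\,\cdot\,|\F_{t,t'}].
\end{equation}
As in \cite{AG}, $\dB$ denotes the backward It\^o integral, and controls and solutions are jointly measurable, square integrable and $\F_t$-measurable for a.e.\ $t$. Unless we say otherwise, an \emph{admissible} control takes values in $U=\{0,1\}$. We write $\V=\inf J$.

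We call the intervals $(i-1,i]$, $i=1,2,\dots$, \emph{windows}. \emph{Data of size $n$} consist of the integer $n$, a horizon $T$ and coefficients $a,\bar a,s,\bar s,\alpha,\bar\alpha,\theta,\lambda$ subject to the following assumptions.
\begin{itemize}
\item[(D1)] $T\le n$ is a positive integer. On each window, each coefficient equals a fraction whose numerator and denominator are at most $n$ in absolute value.
\item[(D2)] $0\le\lambda_t\le\theta_t^2$ for all $t$.
\end{itemize}

In the notation of \cite{AG}, system (\ref{sys}) has $\sigma=-Z$, $\varphi=-k$, $g=z$ and $h(y)=y$, and its drifts do not depend on the state. So their monotonicity condition (A1) holds with $R=c=\mu_2=1$ and $\mu_1=0$. Their conditions (A2) and (A3) on integrability and derivatives are clear for $v\in[0,1]$.

In the variables $x$ and $X$ the system reads
\begin{equation}\label{sys2}
\left\{
\begin{array}{ll}
dx_t=a_tv_t\,dt-z_t\dB_t, & x_0=X_0,\\[3pt]
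dX_t=\bar a_tv_t\,dt+Z_t\,dW_t+\int_\Theta k_t(\rho)\tilde N(d\rho,dt),\quad & X_T=0 .
\end{array}\right.
\end{equation}

\begin{lemma}
For every $[0,1]$-valued control, (\ref{sys2}) has a unique solution, and
\begin{equation}\label{explicit}
X_t=-\E\Big[\int_t^T\bar a_rv_r\,dr\,\Big|\,\F_t\Big],\qquad
x_t=\E\Big[X_0+\int_0^ta_rv_r\,dr\,\Big|\,\F_t\Big].
\end{equation}
\end{lemma}
\begin{proof}
Conditioning on $\F_t$ gives (\ref{explicit}), and hence uniqueness. For existence, apply martingale representation to $\int_0^T\bar av\,dt$ in the filtration of $(W,\eta)$ enlarged by all of $B$. Then apply it to $X_0+\int_0^Tav\,dt$ in the reversed filtration of $B$ enlarged by all of $(W,\eta)$. The integrands are $\F_t$-measurable by independence, as in \cite[Section~1]{PP}.
\end{proof}

We shall also consider the domain $[0,1]$ with the running cost
\begin{equation}\label{tilde}
\tilde\ell=\ell+\theta_t^2\,v(1-v),
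\end{equation}
and denote the resulting functional by $\tilde J$. The function $\tilde\ell$ is convex in the state and affine in $v$, and $\tilde J=J$ on $\{0,1\}$-valued controls.

Finally, NEXP is the class of languages accepted by a nondeterministic machine in time $2^{\mathrm{poly}(l)}$ on words of length $l$. The class coNEXP consists of their complements.

\section{Adjoint equations and the lower bound}\label{sec3}

The Hamiltonian of \cite{AG} is, for our system,
\[
H=-p(a_t+\bar a_t)v-P(a_t-\bar a_t)v+qz+QZ+\int_\Theta V(\rho)k(\rho)\nu(d\rho)-\ell .
\]
Take $u\equiv0$. The corresponding state is zero, $J(u)=0$, and the derivatives of $\ell$ in the state vanish along it. The adjoint equations become
\[
\left\{
\begin{array}{l}
dp_t=Q_t\,dW_t-q_t\dB_t+\int_\Theta V_t(\rho)\tilde N(d\rho,dt),\\[3pt]
dP_t=Q_t\,dW_t+q_t\dB_t+\int_\Theta V_t(\rho)\tilde N(d\rho,dt),\\[3pt]
p_0=0,\quad P_T=-p_T .
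\end{array}\right.
\]
Considering first $P+p$ and then $P-p$ shows that their only solution is zero. Hence $H=-\ell$ along the adjoint process, and the three hypotheses of \cite[Theorem~3.2]{AG} hold:
\begin{itemize}
\item[(i)] the end costs are convex, being zero;
\item[(ii)] $H$ is jointly concave in $(y,Y,z,Z,k,v)$;
\item[(iii)] along the trajectory $H=\lambda_tv-\theta_t^2v^2$, which by (D2) is maximal over $U$ at $v=0$.
\end{itemize}
For the cost (\ref{tilde}) on $[0,1]$, conditions (i) and (iii) hold as well, and $H$ is concave in the state and in the control separately.

Our main result is the following.

\begin{theorem}\label{main}
Consider the problem (\ref{sys})--(\ref{cost}) with $U=\{0,1\}$, under (D1) and (D2).
\begin{itemize}
\item[(a)] For every language $L$ in NEXP there is a polynomial-time algorithm which turns a word into data of size $n$, with $n$ polynomially bounded in the length of the word, as follows. If the word is in $L$, then $\V\le-1/n$. If it is not, then $u\equiv0$ is optimal.
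\item[(b)] There is a nondeterministic algorithm, running in time $2^{\mathrm{poly}(n)}$, which accepts data of size $n$ if $\V\le-1/n$ and rejects them if $u\equiv0$ is optimal.
\item[(c)] The infimum of $J$ over the admissible controls that do not depend on $B$ can be computed within $\varepsilon\in(0,1)$ in deterministic time $\mathrm{poly}(n/\varepsilon)$.
\end{itemize}
All three statements also hold for $U=[0,1]$ with the running cost (\ref{tilde}).
\end{theorem}

Parts (a) and (b) say that optimality of $u$ is coNEXP-complete, under the promise that $u$ is either optimal or can be improved by $1/n$.

To state the consequence for sufficient conditions, we define a \emph{verification procedure} to be an algorithm that reads the data together with an arbitrary string, the \emph{certificate}, and may approve them. It is \emph{sound} if it never approves data with $\V\le-1/n$. Thus approval need only guarantee near-optimality, and the work of finding the certificate is not counted.

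\begin{corollary}\label{cor}
There is a constant $\kappa>0$ with the following property, in both settings of Theorem~\ref{main}. No sound verification procedure can approve some certificate within $O(2^{n^\kappa})$ steps for all data for which $u\equiv0$ is optimal. In particular, no algorithm computes $\V$ within $1/(3n)$ in $O(2^{n^\kappa})$ steps for all data of size $n$.
\end{corollary}

\begin{remark}
The corollary applies to every sufficient condition that can be checked soundly by solving differential equations in a fixed number of variables on grids of polynomial size. These may be further adjoint equations, Riccati equations or Bellman equations. Any such condition misses some optimal controls. The corollary does not exclude useful necessary conditions, or characterizations that are themselves hard to check.
\end{remark}

\begin{remark}
If $U=[0,1]$ and the cost is the jointly convex $\ell$, the maximum principle decides the question. Indeed, (iii) then means $\lambda\equiv0$, in which case $J\ge0$. Otherwise a small constant control $\varepsilon$ has cost $O(\varepsilon^2)-\varepsilon\int_0^T\lambda\,dt<0$. So on this class, giving up either the convexity of $U$ or the joint concavity of $H$ turns a pointwise test into a coNEXP-complete problem.
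\end{remark}

\begin{remark}
The lower bound does not come from long horizons or large coefficients. Rescaling time, the state and the cost by polynomial factors gives $T=1$ and makes all coefficients of (\ref{sys}) and of the polynomial $\ell$ at most $1$ in absolute value. The gap remains an inverse polynomial in $n$.
\end{remark}

\begin{example}\label{ex}
Let $T=2$. Put $a=1$ on the first window, put $\alpha=\theta=1$ and $\lambda=1/2$ on the second, and let all other values be zero. The control $v\equiv1$ gives $X=0$, $x_t=\min(t,1)$ and $J(v)=-1/2$. So $u\equiv0$ satisfies (i)--(iii) and is not optimal. On the second window $H_v=1/2$, so the inequality $H_v\,(v-u)\le0$, which \cite{AG} deduces from (iii), fails at $v=1$.
\end{example}

\section{Proofs}\label{sec4}

Lemmas~\ref{cube} and \ref{blank} concern labellings of a discrete cube. Lemmas~\ref{window}--\ref{sound} transfer them to the control problem. Lemmas~\ref{time} and \ref{sample} give the upper bounds.

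Cubes $\{0,1\}^d$ carry the uniform probability measure. We shall use a simple \emph{resampling bound}. Let $I$ be a set of coordinates. Suppose that, at all vertices outside a set of measure $\epsilon$, a function $\phi$ is unchanged by flipping any one coordinate in $I$. If $\xi'$ is obtained from a uniform $\xi$ by redrawing the coordinates in $I$, then
\begin{equation}\label{resample}
\PP(\phi(\xi)\ne\phi(\xi'))\le d\epsilon ,
\end{equation}
as one sees by redrawing them one at a time. Fixing the best values of the new coordinates gives a function $\phi^*$ which does not depend on the coordinates in $I$ and differs from $\phi$ on measure at most $d\epsilon$.

A \emph{cube problem of order $m$} consists of an integer $2\le K\le m$, an alphabet $\Sigma$ with $|\Sigma|^2\le m$, and relations $R_1,\dots,R_K\subset\Sigma^2$. A labelling $F:\{0,1\}^K\to\Sigma$ assigns a pair of letters to each edge in direction $j$, the end with $\xi_j=0$ coming first. The edge is \emph{violated} if this pair is not in $R_j$, and a vertex is \emph{faulty} if it lies on a violated edge. The problem is \emph{solvable} if some $F$ has no faulty vertex. It is \emph{far from solvable} if the faulty vertices of every $F$ have measure at least $1/m$. Both properties persist when $m$ is increased.

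\begin{lemma}\label{cube}
For every $L$ in NEXP there is a polynomial-time algorithm which turns a word into a cube problem of polynomial order. This problem is solvable if the word is in $L$, and far from solvable otherwise.
\end{lemma}

The proof rests on two published results.
\begin{itemize}
\item (Babai, Fortnow and Lund, \cite{BFL}; see also \cite[Chapter~11]{AB}.) Each $L$ in NEXP has a probabilistic polynomial-time verifier with access to a $\{0,1\}$-valued oracle. For a word in $L$, some oracle makes it accept with probability $1$. For any other word, it accepts with probability at most $1/2$ whatever the oracle.
\item (Bene\v{s}, \cite{Ben}.) Let $(j_1,\dots,j_{2d-1})=(1,2,\dots,d,\dots,2,1)$. Every permutation of $\{0,1\}^d$ is a product of $2d-1$ permutations, the $l$-th of which exchanges the ends of some edges in direction $j_l$ and fixes all other vertices.
\end{itemize}
Routing is a standard device in proof checking, see \cite{PoS}, and the test of sortedness below is a variant of the one in \cite{EKKRV}.

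\medskip
\begin{proof}
\emph{Step 1: long labels.} We may assume that the verifier tosses $r\ge1$ coins and makes exactly $t$ queries, where $t$ is a power of $2$. Put $d=r+\log_2t$, and write a vertex of $\{0,1\}^d$ as $\xi=(\gamma,i)$, with coins $\gamma$ and query number $i$. A \emph{packet} is a pair (oracle address, bit). Write $\mathsf P\preceq\mathsf P'$ if $\mathsf P$ has a strictly smaller address or $\mathsf P=\mathsf P'$. This is a partial order.

A label $\Phi(\xi)$ consists of a list of answers $\mathsf A\in\{0,1\}^t$ and packets $\mathsf P_0,\dots,\mathsf P_{2d-1}$, $\mathsf M_1,\dots,\mathsf M_d$. The vertex $\xi$ \emph{passes} if the following hold at $\xi$.
\begin{enumerate}
\item $\mathsf A$ is unchanged by flipping any bit of $i$. The verifier accepts when run with coins $\gamma$ and answers $\mathsf A$, and $\mathsf P_0$ consists of its $i$-th query and the $i$-th answer.
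\item For each $l$, on the edge through $\xi$ in direction $j_l$, the two values of $\mathsf P_l$ are the two values of $\mathsf P_{l-1}$ in some order.
\item For each $j$, $\mathsf M_j$ is unchanged by flipping any of the coordinates $j,\dots,d$. Moreover, $\mathsf P_{2d-1}\preceq\mathsf M_j$ if $\xi_j=0$, and $\mathsf M_j\preceq\mathsf P_{2d-1}$ if $\xi_j=1$.
\end{enumerate}

For a word in $L$, take the answers from a good oracle. Route the packets so that their addresses are non-decreasing in the lexicographic order of the vertices, and put $\mathsf M_j(\xi)=\mathsf P_{2d-1}(\xi_1,\dots,\xi_{j-1},1,0,\dots,0)$. Then every vertex passes.

Now let the word be outside $L$, and let the vertices that fail have measure $\epsilon$. The resampling bound gives functions $\mathsf A^*(\gamma)$ and $\mathsf M_j^*(\xi_1,\dots,\xi_{j-1})$. Consider the vertices that pass and satisfy $\mathsf M_j=\mathsf M_j^*$ for all $j$. Their complement has measure at most $(d^2+1)\epsilon$. If two of them first differ in coordinate $j$, their final packets are comparable through $\mathsf M_j^*$. Hence a single oracle $\Pi$ agrees with all their final packets.

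By test~2, the measures of the sets where $\mathsf P_{l-1}$ and $\mathsf P_l$ disagree with $\Pi$ differ by at most $\epsilon$. So $\mathsf P_0$ disagrees with $\Pi$ on measure at most $(d^2+2d)\epsilon$. Thus, outside a set of measure $5d^2\epsilon$, a vertex passes, $\mathsf A=\mathsf A^*$, and $\mathsf P_0$ agrees with $\Pi$. If this holds at $(\gamma,i)$ for all $i$, the verifier accepts $\Pi$ with coins $\gamma$. It follows that
\begin{equation}\label{gap}
\epsilon\ge1/(10d^2t).
\end{equation}

\emph{Step 2: short labels.} The tests are computed by a circuit of polynomial size and fan-in two. Extend $\Phi(\xi)$ to a string $\Psi(\xi)\in\{0,1\}^M$ by appending $\xi$, the labels of the neighbours of $\xi$, and the values of all gates. Pad it so that $M$ is a power of $2$. That these entries are correct and that the circuit accepts is a list of conditions on the edges through $\xi$. Each condition is attached to a direction and to a triple of positions, and involves only the bits in those positions at the two ends of the edge.

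Take $K=d+3\log_2M$, and write a vertex as $(\xi,i_1,i_2,i_3)$, where $i_1,i_2,i_3$ are positions. A letter consists of three positions and three bits $\psi_1,\psi_2,\psi_3$, and the bits must coincide if all three positions do. The intended letter at $(\xi,i_1,i_2,i_3)$ is
\[
(i_1,i_2,i_3,\Psi_{i_1}(\xi),\Psi_{i_2}(\xi),\Psi_{i_3}(\xi)).
\]
In a direction $j\le d$, the two letters must show the same triple and obey the conditions attached to $j$ and that triple. In the direction of a binary digit of $i_1$, they must show $0$ and $1$ respectively in that digit, and have the same $\psi_2$ and the same $\psi_3$. The directions of $i_2$ and $i_3$ are treated likewise. For a word in $L$ the intended labelling has no faulty vertex.

Conversely, let the faulty vertices of a labelling have measure $\epsilon'$. Call $\xi$ \emph{clean} if no vertex $(\xi,i_1,i_2,i_3)$ is faulty. Above a clean $\xi$, every letter shows its true triple, and $\psi_l$ is a function of $i_l$ alone. These three functions coincide, by the rule for equal positions, and we take them as $\Psi(\xi)$. Elsewhere $\Psi$ is arbitrary. If $\xi$ and its neighbours are clean, then $\xi$ passes. So for a word outside $L$, (\ref{gap}) gives $(d+1)M^3\epsilon'\ge1/(10d^2t)$.
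\end{proof}

The zero control will correspond to a blank labelling. To prove that it is exactly optimal, we need a bound that remains useful when almost all labels are blank. Let $\bot$ be a new letter, and write a pair of letters as $e=(e[0],e[1])$.

\begin{lemma}\label{blank}
Let the cube problem be far from solvable. For each $j$, let $e_j:\{0,1\}^K\to R_j\cup\{(\bot,\bot)\}$ be a function that does not depend on $\xi_j$, and put $F_j(\xi)=e_j(\xi)[\xi_j]$. Then for every $i$,
\[
\PP(F_i\ne\bot)\le4m^3\sum_{j<K}\PP(F_j\ne F_{j+1}).
\]
\end{lemma}
\begin{proof}
Denote the sum by $\epsilon$ and the left side by $\pi$. Outside a set of measure $(K+1)\epsilon$, all the $F_j$ agree at $\xi$ and at each of its neighbours. At such a $\xi$, the labelling $F_i$ gives the edge in direction $j$ the pair $e_j(\xi)$. So either $\xi$ and all its neighbours are blank, or none of them is blank and $\xi$ is not faulty.

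Replacing $\bot$ by any letter of $\Sigma$, we get $1/m\le1-\pi+(K+1)\epsilon$. Applying (\ref{resample}) to the indicator of $\{F_i=\bot\}$, we get $\pi(1-\pi)\le K(K+1)\epsilon$. Multiplying the first inequality by $\pi$ now gives $\pi/m\le(K+1)^2\epsilon\le4m^2\epsilon$.
\end{proof}

We next build control data from a cube problem of order $m\ge32$. We assume $R_1\ne\emptyset$, since otherwise the problem is not solvable and the zero data will do. Put
\[
A=3m+1,\qquad D=m^9,\qquad s_0=1/(3m^2).
\]
Identify the pairs in $\Sigma^2$ with distinct numbers in $\{3,6,\dots,3m\}$, and the blank pair with $0$. For $\beta\in\{0,1\}$, put $\iota(e,\beta)=e-1+\beta$ if $e\ne0$, and $\iota(0,\beta)=0$. We call $[\iota(e,\beta),\iota(e,\beta)+1]$ the \emph{cell} of $(e,\beta)$. A cell determines the letter $e[\beta]$. Define
\[
\mathcal A=\{(\iota(e,\beta),\iota(e',\beta')):\ e[\beta]=e'[\beta']\},\qquad
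S^*=\bigcup_{(p,q)\in\mathcal A}\Big[q+\frac pD,\ q+\frac{p+1}D\Big].
\]
Then $0\in S^*\subset[0,A]$.

The data are made of the six types of window in the table below. Coefficients that are not listed are zero, except for $\lambda$, which is specified later. The last column gives the relations that a window $(i-1,i]$ is meant to enforce. There $\bar v=\int_{i-1}^iv_t\,dt\in[0,1]$, $\beta\in\{0,1\}$, and $\Delta B,\Delta W$ are the increments over the window. We always take $\vartheta\ge1$.
\[
\begin{array}{l|l|ll}
\text{window}&\text{coefficients}&\text{relations}&\\ \hline
\op{Move}(x,c)&a=c&x_i=x_{i-1}+c\bar v,&X_i=X_{i-1}\\
\op{Move}(X,c)&\bar a=c&x_i=x_{i-1},&X_i=X_{i-1}+c\bar v\\
\op{Test}(c)&\bar\alpha=1,\ \alpha=-c&x_i=x_{i-1},&X_i=X_{i-1}=c\,x_{i-1}\\
\op{Bit}(\vartheta,c)&\bar\alpha=1,\ \theta=\vartheta,\ a=c&x_i=x_{i-1}+c\beta,&X_i=X_{i-1}=\vartheta\beta\\
\op{Back}&s=s_0&x_{i-1}=x_i+s_0X_{i-1}\Delta B,&X_i=X_{i-1}\\
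\op{Forth}&\bar s=s_0&x_i=x_{i-1},&X_i=X_{i-1}+s_0x_i\Delta W
\end{array}
\]
We abbreviate some sequences of windows.
\begin{itemize}
\item For $c\le0\le c'$, $\op{Shift}(x,[c,c'])$ is $\op{Move}(x,c)$ followed by $\op{Move}(x,c')$. It adds to $x$ any amount in $[c,c']$. We write $\op{Free}(x)$ for $\op{Shift}(x,[-2A,2A])$, and use the same notation for $X$.
\item $\op{Copy}$ is $\op{Free}(X)$ followed by $\op{Test}(1)$.
\item Let $S\subset[0,A]$ be a finite union of closed intervals or points, with $0\in S$. The sequence $\op{Check}(S)$ begins with
\[
\op{Copy};\ \op{Shift}(X,[-\max S,0]);\ \op{Test}(0).
\]
For each \emph{gap} $(\tau,\tau')$, that is, each bounded component of $\mathbb R\setminus S$, it continues with
\[
\op{Copy};\ \op{Shift}(X,[-\tau,A-\tau]);\ \op{Bit}(A+\tau'-\tau,0).
\]
\end{itemize}
The relations of $\op{Check}(S)$ leave $x$ unchanged. Those of the first part can be met exactly when $x\in[0,\max S]$. Those of a gap can be met with $\beta=0$ exactly when $x\in[\tau-A,\tau]$, and with $\beta=1$ exactly when $x\in[\tau',\tau'+A]$. So all of them can be met if and only if $x\in S$.

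Now set
\begin{align*}
\op{Round}_j:\quad&\op{Free}(X);\ \op{Back};\ \op{Test}(1);\ \op{Check}(R_j\cup\{0\});\ \op{Copy};\ \op{Forth},\\
\op{Link}:\quad&\op{Free}(x);\ \op{Test}(D);\ 3m\text{ times }\big(\op{Free}(X);\ \op{Bit}(1,1)\big);\\
&\op{Check}(S^*);\ \op{Shift}(x,[-A/D,1]).
\end{align*}
The interval $[0,T]$ is filled by the sequence
\[
\op{Free}(x);\ \op{Round}_1;\ \op{Link};\ \op{Round}_2;\ \dots;\ \op{Link};\ \op{Round}_K;\ \op{Free}(X),
\]
whose length is polynomial in $m$. The \emph{rewarded window} $I^*$ is the $\op{Bit}$ window of $\op{Round}_1$ that belongs to the gap $(0,\min R_1)$. We put $\lambda=\lambda_0\in(0,1]$ on $I^*$ and $\lambda=0$ elsewhere. Then (D2) holds, and
\begin{equation}\label{split}
J(v)=\Pen(v)-\lambda_0\,\E\int_{I^*}v_t\,dt,
\end{equation}
where $\Pen=\Pen(v)$ is the expected integral of the four squares in (\ref{cost}). Neither the state nor $\Pen$ depends on $\lambda_0$.

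Let $G_j$ be the increment of $B$ over the $\op{Back}$ window of $\op{Round}_j$, and let $G_j'$ be the increment of $W$ over its $\op{Forth}$ window. Put $b_j=1_{\{G_j>0\}}$ and $w_j=1_{\{G'_j>0\}}$. Between rounds $j$ and $j+1$, the control knows the vertex $(w_1,\dots,w_j,b_{j+1},\dots,b_K)$.

In the next three lemmas, $C$ denotes a quantity bounded by a power of $m$ with an absolute exponent. A random variable $\zeta$ is \emph{negligible} if $\E\zeta^2\le C\Pen$, and $\zeta\approx\zeta'$ means that $\zeta-\zeta'$ is negligible.

\begin{lemma}\label{window}
For every admissible control, all relations in the table hold with $\approx$ in place of equality. In a $\op{Bit}$ window, the random bit $\beta$ can be chosen so that also $\E\int_{i-1}^i|v_t-\beta|\,dt\le16\Pen$. The variable $X_{i-1}$ in a $\op{Back}$ window, and $x_i$ in a $\op{Forth}$ window, is $\F_{i-1,i}$-measurable.
\end{lemma}
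\begin{proof}
Outside the $\op{Back}$ windows $s=0$. There It\^o's isometry shows that $x_t-x_{i-1}-\int_{i-1}^tav\,dr$ has second moment at most $\Pen$ for $t\in[i-1,i]$. The same holds for $X$, with $\bar a$, outside the $\op{Forth}$ windows. This settles the $\op{Move}$ windows and all relations saying that a state is unchanged. Together with the last square in (\ref{cost}), it also settles the $\op{Test}$ windows.

In a $\op{Bit}$ window we get in the same way $\E\int_{i-1}^i(X_{i-1}-\vartheta v_t)^2dt\le4\Pen$. Let $\beta\in\{0,1\}$ be nearest to $X_{i-1}/\vartheta$. Then
\[
|X_{i-1}-\vartheta\beta|\le|X_{i-1}-\vartheta v_t|,\qquad
|v_t-\beta|=|v_t-\beta|^2\le4(X_{i-1}-\vartheta v_t)^2,
\]
which gives the claims for this window.

In a $\op{Back}$ window $X_{i-1}=\E[X_i|\F_{i-1}]$, which is $\F_{i-1,i}$-measurable by (\ref{commute}). Therefore
\[
x_{i-1}-x_i-s_0X_{i-1}\Delta B=\int_{i-1}^i\big((z_t-s_0X_t)+s_0(X_t-X_{i-1})\big)\dB_t ,
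\]
and this has second moment at most $4\Pen$. The $\op{Forth}$ windows are symmetric, with $x_i=\E[x_{i-1}|\F_i]$ and with the jump integral controlled by the term $\|k\|^2$.
\end{proof}

\begin{lemma}\label{complete}
If the cube problem is solvable, then $\V\le2m\exp(-m^2/2)-\lambda_0$.
\end{lemma}
\begin{proof}
Let $F$ have no faulty vertex. Define $e_j\in R_j$ by
\[
e_j[\beta]=F(w_1,\dots,w_{j-1},\beta,b_{j+1},\dots,b_K).
\]
Then $e_j[w_j]=e_{j+1}[b_{j+1}]$. For a standard normal variable $G$, let $\hat G$ be its projection onto $[-m,m]$, so that $\E\hat G=0$ and $\E(G-\hat G)^2\le\exp(-m^2/2)$. The number $e_j(1+s_0\hat G_j)$ lies in the cell of $(e_j,b_j)$, and $e_j(1+s_0\hat G'_j)$ lies in the cell of $(e_j,w_j)$.

We describe a trajectory with $x_0=X_0=0$. It enters $\op{Round}_j$ with $x=e_j(1+s_0\hat G_j)$, and $\op{Free}(X)$ sets $X=e_j$. Over the $\op{Back}$ window write $\hat G_j=\int\psi_t\dB_t$ and take $z=s_0e_j\psi$. This brings $x$ to $e_j$. The following relations can be met exactly, and the $\op{Forth}$ window is entered with $x=X=e_j$. There write $\hat G'_j=\int\psi'_t\,dW_t$ and take $Z=s_0e_j\psi'$. This brings $X$ to $\chi=e_j(1+s_0\hat G'_j)$.

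In the next $\op{Link}$, move $x$ to $\chi/D$, and use the $\op{Bit}(1,1)$ windows to add $q=\iota(e_{j+1},b_{j+1})$. Then $x\in S^*$. The last $\op{Shift}$ can move $x$ to $e_{j+1}(1+s_0\hat G_{j+1})\in[q,q+1]$. After the last round, move $X$ to $0$. We take $k=0$ throughout, and $z=Z=0$ where they have not been specified.

Let $v=1$ on an initial part of the required length in each $\op{Move}$ window, $v=\beta$ in each $\op{Bit}$ window, and $v=0$ otherwise. These choices use only the $G'_j$ from earlier windows and the $G_j$ from later ones. Hence $v$ is admissible, and the trajectory is the solution of (\ref{sys2}). Only the $2K$ windows $\op{Back}$ and $\op{Forth}$ contribute to $\Pen$, each with $s_0^2\,\E e_j^2\;\E(G-\hat G)^2\le\exp(-m^2/2)$. Since $e_1\ne0$, we have $v=1$ on $I^*$.
\end{proof}

\begin{lemma}\label{sound}
There is an absolute positive integer $c_1$ such that, if the cube problem is far from solvable, every admissible control satisfies
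\[
\E\int_{I^*}v_t\,dt\le m^{c_1}\Pen(v).
\]
\end{lemma}
\begin{proof}
The distance from a point to a set $S$ as above is the largest of its distances to $[0,\max S]$ and to the complements of the gaps. So Lemma~\ref{window} shows that $\dist(x,S)$ is negligible at the start of any $\op{Check}(S)$.

\emph{Step 1: rounds.} Let $(i-1,i]$ and $(i'-1,i']$ be the $\op{Back}$ and $\op{Forth}$ windows of $\op{Round}_j$. Adding the errors of the windows of this round, we find
\[
X_{i-1}\approx x_i\approx X_{i'-1}\approx x_{i'},\qquad \dist(x_i,R_j\cup\{0\})\approx0 .
\]
As $x_{i'}$ is $\F_{i'}$-measurable, also $\E[X_{i-1}|\F_{i'}]\approx x_{i'}$. Let $e_j$ be the element of $R_j\cup\{0\}$ nearest to $\E[X_{i-1}|\F_{i'}]$, the smaller one in case of a tie. Then $e_j\approx x_{i'}$, and $e_j$ is $\F_{i-1,i'}$-measurable by (\ref{commute}). In particular, it is independent of $G_j$ and of $G'_j$.

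By the last assertion of Lemma~\ref{window}, $X_{i-1}-e_j$ is independent of $G_j$, and $x_{i'}-e_j$ is independent of $G_j'$. Their products with these increments are therefore negligible, and
\begin{equation}\label{ends}
x_{i-1}\approx e_j(1+s_0G_j),\qquad X_{i'}\approx e_j(1+s_0G'_j).
\end{equation}
Put $\pi=\max_j\PP(e_j\ne0)$.

\emph{Step 2: links.} Fix $j<K$, and write $\chi=e_j(1+s_0G'_j)$ and $\chi'=e_{j+1}(1+s_0G_{j+1})$. Let $q^*$ be the sum of the bits of the $\op{Bit}(1,1)$ windows between the two rounds. By (\ref{ends}) and Lemma~\ref{window}, the variables
\[
\dist(q^*+\chi/D,\ S^*)\quad\text{and}\quad\dist(\chi'-q^*-\chi/D,\ [-A/D,1])
\]
are negligible. By Chebyshev's inequality, both are at most $m^{-17}$ outside an event of probability $C\Pen$. Discard this event, and also
\[
\{e_j\ne0,\ |G'_j|\notin[m^{-5},m]\}\quad\text{and}\quad\{e_{j+1}\ne0,\ |G_{j+1}|\notin[m^{-5},m]\}.
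\]
By independence, each of these two has probability at most $2m^{-5}\pi$.

On what remains, $\chi$ lies in the cell of $(e_j,w_j)$ and at distance at least $3s_0m^{-5}=m^{-7}$ from every other cell. The same holds for $\chi'$ and $(e_{j+1},b_{j+1})$. Choose $(p,q)\in\mathcal A$ whose interval in $S^*$ is within $m^{-17}$ of $q^*+\chi/D$. Since $q^*$ is an integer and $A/D\le4m^{-8}$, we have $q^*=q$. Hence $\chi$ is within $m^{-8}$ of $[p,p+1]$, and $\chi'$ is within $5m^{-8}<m^{-7}$ of $[q,q+1]$. These must be the cells just named, so $e_j[w_j]=e_{j+1}[b_{j+1}]$. Summing over $j$ gives
\begin{equation}\label{links}
\sum_{j<K}\PP\big(e_j[w_j]\ne e_{j+1}[b_{j+1}]\big)\le C\Pen+4m^{-4}\pi .
\end{equation}

\emph{Step 3: the cube.} Over a window, a Brownian path splits into three independent parts: a bridge, the modulus of the increment and its sign. Condition on all of the noise except the $2K$ signs $w_j,b_j$. These remain independent fair bits. By Step~1, $e_j$ becomes a function of $(w_1,\dots,w_{j-1},b_{j+1},\dots,b_K)$, that is, a function on $\{0,1\}^K$ which does not depend on coordinate $j$.

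In the notation of Lemma~\ref{blank}, the $j$-th event in (\ref{links}) says that $F_j\ne F_{j+1}$ at the uniform vertex $(w_1,\dots,w_j,b_{j+1},\dots,b_K)$. Applying that lemma and taking expectations, we obtain
\[
\pi\le4m^3\,(C\Pen+4m^{-4}\pi).
\]
As $m\ge32$, this yields $\pi\le C\Pen$.

Finally, let $\beta$ be the bit of the window $I^*$. By Lemma~\ref{window}, $e_1+\zeta\approx(A+\min R_1)\beta$ for some variable $\zeta\in[0,A]$. On $\{\beta=1,\ e_1=0\}$ the two sides differ by at least $3$, so this event has probability at most $C\Pen$. Thus
\[
\E\int_{I^*}v_t\,dt\le\PP(\beta=1)+16\Pen\le\pi+C\Pen\le C\Pen .
\]
Each round and each link was estimated separately, so the exponent in $C$ is absolute.
\end{proof}

We turn to the upper bounds, for arbitrary data of size $n$. From now on $C$ is bounded by a fixed polynomial in $n$. Let $1/h$ be the square of an integer, and put $r=T/h$, $t_i=ih$, $I_i=(t_{i-1},t_i]$ and $\G_i=\F_{t_{i-1},t_i}$. An index $i$ on a coefficient or an increment refers to $I_i$.

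A \emph{step control} $\hat v$ takes on $I_i$ a $\G_i$-measurable value $\hat v_i\in[0,1]$. Its states at the times $t_i$ satisfy $\hat X_r=0$, $\hat x_0=\hat X_0$ and
\begin{equation}\label{rec}
\hat X_{i-1}=\E[\hat X_i|\G_i]-h\bar a_i\hat v_i,\qquad \hat x_i=\E[\hat x_{i-1}|\G_i]+ha_i\hat v_i .
\end{equation}
With $\Gamma_i=\alpha_i\hat x_i+\bar\alpha_i\hat X_{i-1}$, define
\begin{align*}
J_h(\hat v)=\sum_{i=1}^r\E\Big[&(\hat x_{i-1}-\hat x_i+ha_i\hat v_i-s_i\hat X_{i-1}\Delta B_i)^2\\
&+(\hat X_i-\hat X_{i-1}-h\bar a_i\hat v_i-\bar s_i\hat x_i\Delta W_i)^2\\
&+h\big(\Gamma_i^2-2\theta_i\Gamma_i\hat v_i+(\theta_i^2-\lambda_i)\hat v_i\big)\Big].
\end{align*}

\begin{lemma}\label{time}
We have $|\V-\inf J_h|\le C\sqrt h$. Moreover, $\V$ equals the infimum of $\tilde J$ over $[0,1]$-valued controls.
\end{lemma}
\begin{proof}
For a $[0,1]$-valued control $v$, put
\[
\bar v_i=h^{-1}\int_{I_i}v_t\,dt,\qquad v_i'=\E[\bar v_i|\F_{t_{i-1}}],\qquad\hat v_i=\E[\bar v_i|\G_i].
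\]
Given $B$, the variables $\bar v_i-v'_i$ are martingale differences. Given $(W,\eta)$, the variables $v'_i-\hat v_i$ are reversed martingale differences. All are bounded by $1$. So whenever $|c_i|\le n$, the sum $h\sum_ic_i(\bar v_i-\hat v_i)$ has $L^2$-norm at most $2n\sqrt{Th}$. By (\ref{explicit}), $x_{t_i}-\hat x_i$ and $X_{t_i}-\hat X_i$ have $L^2$-norm at most $C\sqrt h$.

Let $(\hat z,\hat Z,\hat k)$ be the integrands that belong to $\hat v$. Integrate (\ref{sys2}) over $[0,T]$ and use It\^o's isometry. Since the states are bounded by $C$, we see that $(z,Z,k)$ has norm at most $C$ in $L^2(dt\otimes d\PP)$. For the same reason, its distance from $(\hat z,\hat Z,\hat k)$ is at most $C\sqrt h$. It also follows that
\[
\sum_i\E\int_{I_i}\big(|x_t-\hat x_i|^2+|X_t-\hat X_{i-1}|^2\big)dt\le Ch .
\]
Hence replacing $(x,X,z,Z,k)$ on $I_i$ by $(\hat x_i,\hat X_{i-1},\hat z,\hat Z,\hat k)$ changes $\tilde J(v)$ by at most $C\sqrt h$. The variables $\hat x_i$ and $\hat X_{i-1}$ are $\G_i$-measurable. So It\^o's isometry on $I_i$, and conditioning on $\G_i$ in the terms that contain $v$, show that the result is exactly $J_h(\hat v)$.

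Every step control arises in this way from a $\{0,1\}$-valued control, namely the one equal to $1$ on an initial part of $I_i$ of length $h\hat v_i$. Thus both infima are within $C\sqrt h$ of $\inf J_h$. Letting $h\to0$ shows that they coincide.
\end{proof}

Divide $\mathbb R$ into $M\ge2$ intervals of equal standard Gaussian measure, which we call \emph{classes}. Let $g_c$ be a multiple of $1/M$ within $1/M$ of the point nearest to $0$ in the closure of the $c$-th class. These numbers are computable in time $\mathrm{poly}(M)$ and are $O(\sqrt{\log M})$. Replacing a standard normal variable by the $g_c$ of its class causes a mean square error $O(M^{-1}\log M)$.

Let $J_{h,M}$ be obtained from $J_h$ by making this replacement in all $\Delta W_i/\sqrt h$ and $\Delta B_i/\sqrt h$. Call a step control \emph{finite} if it depends only on the classes of these variables. Let $\V_{h,M}$ be the minimum of $J_{h,M}$ over finite step controls. Below, $C'$ is bounded by a fixed polynomial in $n/h$. The next lemma uses random subsampling, in the spirit of \cite{AVKK}.

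\begin{lemma}\label{sample}
We have $|\V_{h,M}-\inf J_h|\le C'M^{-1/3}$.
\end{lemma}
\begin{proof}
As the states are bounded, $|J_{h,M}-J_h|\le C'M^{-1/3}$ on all step controls. It remains to replace a given $\hat v$ by a finite step control at small cost.

The noise consists of $2r$ independent blocks: the increments of $(W,\eta)$ on each $I_i$, and those of $B$. For every block and every class, draw independently one sample of the block conditioned on that class. Let $\hat v^*$ be $\hat v$ evaluated after each block has been replaced by the sample of its class. For fixed samples, this is a finite step control.

Solving (\ref{rec}) expresses each state as a linear combination of the $\hat v_j$ with some blocks integrated out. Hence $J_{h,M}(\hat v)$ is a sum of at most $C'$ terms of the form
\[
\E[\phi\;\hat v_j(\omega')\,\hat v_{j'}(\omega'')],
\]
possibly with the last factor absent. Here each block of $\omega'$ and $\omega''$ is taken from one of three independent copies of the noise, and $\phi$ is a function of the classes with $|\phi|\le C'\log M$.

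With probability at least $1-6r/M$, the three copies lie in different classes in every block. Given such classes, the corresponding samples have the same joint law as the three copies themselves. So the mean of $J_{h,M}(\hat v^*)$ over the samples is within $C'M^{-1}\log M$ of $J_{h,M}(\hat v)$. Some choice of samples does at least as well as the mean.
\end{proof}

We can now complete the proofs of the results of Section~\ref{sec3}.

\medskip
\begin{proof}[Proof of Theorem~\ref{main}]
(a) Apply Lemma~\ref{cube}. Increase $m$ so that it exceeds $32$ and the length of the word, and so that $2m\exp(-m^2/2)\le m^{-c_1}/2$. Build the data above with $\lambda_0=m^{-c_1}$. They have size $n$ for a fixed power $n$ of $m$, which we take to be at least $2m^{c_1}$. If the word is in $L$, Lemma~\ref{complete} gives $\V\le-1/n$. Otherwise (\ref{split}) and Lemma~\ref{sound} give $J(v)\ge0=J(u)$ for every admissible $v$.

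(b) Rounding the values of a finite step control to multiples of $1/M$ changes $J_{h,M}$ by at most $C'M^{-1/3}$. Choose first $1/h$ and then $M$, both polynomial in $n$, so that this error and those of Lemmas~\ref{time} and \ref{sample} add up to less than $1/(2n)$. A rounded control is a table with $rM^{r-1}$ entries. Guess the table, evaluate $J_{h,M}$ in rational arithmetic, and accept if the result is at most $-1/(2n)$.

(c) All constructions in Lemmas~\ref{time} and \ref{sample} preserve the property of not depending on $B$, so both lemmas hold for this class of controls. A finite step control is now a labelling of an $M$-ary tree, and (\ref{rec}) becomes
\[
\hat X_{i-1}=\frac1M\sum_{c=1}^M\hat X_i^c-h\bar a_i\hat v_i,\qquad\hat x_i=\hat x_{i-1}+ha_i\hat v_i,
\]
where $c$ runs over the children of a node. Restrict $\hat v_i$ to multiples of $1/M$, and round the result of each step of both recursions to such a multiple. Averaging does not increase errors, so the cost changes by at most $C'M^{-1/3}$. Choose $1/h$ and $M$ polynomial in $n/\varepsilon$ so that the total error is below $\varepsilon$. The states now take polynomially many values.

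Let $\mathcal W_i(x,X)$ be the least expected cost of steps $i+1,\dots,r$, starting from $\hat x_i=x$, among the labellings of a subtree that produce $\hat X_i=X$. It is $+\infty$ if there are none. Thus $\mathcal W_r(x,X)$ is $0$ for $X=0$ and $+\infty$ otherwise.

To compute $\mathcal W_{i-1}(x,X)$, try every value of $\hat v_i$. This fixes $\hat x_i$. One must then minimize $M^{-1}\sum_c\phi_c(X^c)$, where $\phi_c(X^c)$ is the expected cost of step $i$ in class $c$ plus $\mathcal W_i(\hat x_i,X^c)$, under a constraint on $\sum_cX^c$ alone. The partial sums take polynomially many values, so a second recursion over $c$ does this in polynomial time. All numbers involved have polynomial bit length. The required approximation is $\min_X\mathcal W_0(X,X)$.

The last assertion of the theorem follows from the equality of the infima in Lemma~\ref{time}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
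We use the usual diagonal argument. Encode nondeterministic machines by words, so that each machine has arbitrarily long codes, and fix a universal nondeterministic machine with at most quadratic overhead. Let a word of length $l$ belong to $L$ if the simulation of the machine it encodes, run on the word itself, has an accepting branch of at most $2^{3l}$ steps. Then $L$ is in NEXP. No nondeterministic machine accepts the complement of $L$ in time $O(2^l)$, since a long code of that machine would belong to $L$ if and only if it did not.

Apply Theorem~\ref{main}(a) to $L$. Choose $c_2$ with $n\le l^{c_2}$ for all large $l$, and put $\kappa=1/c_2$. Suppose that a procedure as in the corollary existed. Computing the data, guessing a certificate and running the procedure would then accept the complement of $L$ in time $O(2^l)$, which is impossible. An algorithm that computes $\V$ within $1/(3n)$ would give such a procedure: approve when its output exceeds $-1/(2n)$.
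\end{proof}

\begin{thebibliography}{99}
\bibitem{AG} A. Al-Hussein and B. Gherbal, Maximum principle for optimal control of forward-backward doubly stochastic differential equations with jumps, arXiv preprint, January 2013. (Our comments refer to this preprint.)
\bibitem{AVKK} N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski, Random sampling and approximation of MAX-CSPs, J. Comput. System Sci., 67 (2003), 212--243.
\bibitem{AB} S. Arora and B. Barak, Computational Complexity: A Modern Approach, Cambridge University Press, 2009.
\bibitem{BFL} L. Babai, L. Fortnow and C. Lund, Non-deterministic exponential time has two-prover interactive protocols, Comput. Complexity, 1 (1991), 3--40.
\bibitem{BS} L. Bartholdi and V. Salo, Simulations and the lamplighter group, arXiv:2010.14299.
\bibitem{Ben} V. E. Bene\v{s}, Mathematical Theory of Connecting Networks and Telephone Traffic, Academic Press, 1965.
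\bibitem{BGIZ} D. S. Bernstein, R. Givan, N. Immerman and S. Zilberstein, The complexity of decentralized control of Markov decision processes, Math. Oper. Res., 27 (2002), 819--840.
\bibitem{EKKRV} F. Erg\"un, S. Kannan, S. R. Kumar, R. Rubinfeld and M. Viswanathan, Spot-checkers, J. Comput. System Sci., 60 (2000), 717--751.
\bibitem{Man} O. L. Mangasarian, Sufficient conditions for the optimal control of nonlinear systems, SIAM J. Control, 4 (1966), 139--152.
\bibitem{PT} C. H. Papadimitriou and J. N. Tsitsiklis, Intractable problems in control theory, SIAM J. Control Optim., 24 (1986), 639--654.
\bibitem{PP} E. Pardoux and S. Peng, Backward doubly stochastic differential equations and systems of quasilinear SPDEs, Probab. Theory Related Fields, 98 (1994), 209--227.
\bibitem{PS} S. Peng and Y. Shi, A type of time-symmetric forward-backward stochastic differential equations, C. R. Acad. Sci. Paris Ser. I, 336 (2003), 773--778.
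\bibitem{PoS} A. Polishchuk and D. A. Spielman, Nearly-linear size holographic proofs, Proc. 26th ACM Symposium on Theory of Computing, 1994, 194--203.
\bibitem{RGR} Z. Rabinovich, C. V. Goldman and J. S. Rosenschein, The complexity of multiagent systems: the price of silence, Proc. AAMAS, 2003, 1102--1103.
\bibitem{SW} J. Song and M. Wang, On mean-field control problems for backward doubly stochastic systems, arXiv:2205.03013.
\bibitem{Wil} R. Willard, PP-definability is co-NEXPTIME-complete, Dagstuhl Seminar Proceedings 09441, 2010.
\bibitem{Wit} H. S. Witsenhausen, A counterexample in stochastic optimum control, SIAM J. Control, 6 (1968), 131--147.
\bibitem{ZhS1} L. Zhang and Y. Shi, Maximum principle for forward-backward doubly stochastic control systems and applications, arXiv:1005.4129.
\bibitem{ZhS2} L. Zhang and Y. Shi, General doubly stochastic maximum principle and its applications to optimal control of SPDEs, arXiv:1009.6061.
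\bibitem{ZS} Q. Zhu and Y. Shi, Forward-backward doubly stochastic differential equations with random jumps and stochastic partial differential-integral equations, arXiv:1005.2494.
\end{thebibliography}
\end{document}
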